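# An Elementary Limit Theory for the Amount of Smoothing When Simulating From a Spline Estimate

Claude

*Autonomous unpublished manuscript*

A parametric bootstrap for a cubic smoothing spline treats the cross-validated estimate as if it were the true curve. Nychka (1991, Theorem 6.1) stated that the smoothing parameter minimizing expected average squared error in this simulated problem is asymptotically $K\approx.92$ times its counterpart in the real problem. This article gives a short, self-contained proof. The regression function is nonlinear, has a square-integrable fourth derivative, and satisfies natural boundary conditions. The design points are quantiles of a continuous, positive density. The errors are iid with four finite moments, rather than the eight originally assumed, and the cross-validated parameter $\hat\lambda$ is assumed to satisfy $\hat\lambda\to0$ and $n^4\hat\lambda\to\infty$ in probability. The proof rests on one expansion for weighted sums of squared coefficients, which is valid at a data-dependent smoothing parameter. No Gaussian approximation is used, and the required facts about eigenvalues, bias, and cross-validation are all derived. The value .92 is confirmed, but one exponent in the printed equation for $K$ must be corrected.

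KEY WORDS: Bootstrap; Demmler–Reinsch basis; Generalized cross-validation; Smoothing splines.

## 1. INTRODUCTION AND OVERVIEW

Consider the problem of estimating a curve $f$ from observations

$$Y_k=f(t_k)+e_k,\qquad 1\le k\le n, \tag{1.1}$$

where the errors are independent with mean zero and variance $\sigma^2$. A cubic smoothing spline depends on a parameter $\lambda$, and a common choice is the minimizer $\hat\lambda$ of the generalized cross-validation function (Craven and Wahba 1979). To judge the variability of this choice, Nychka (1991) proposed simulating new data around the fitted curve. Such a simulation is informative only if the fitted curve calls for about as much smoothing as $f$ does.

Let $\lambda_0$ and $\lambda_{0B}$ minimize the expected average squared error (EASE) in the real and simulated problems, respectively. Theorem 6.1 of Nychka (1991) asserts that $\lambda_{0B}/\lambda_0$ converges in probability to a constant $K\approx.92$. That article refers to a technical report (Nychka 1989) for an outline of the proof. I know of no other proof and have not been able to consult the report. The tools named in the article include a Gaussian approximation to the spline (Cox 1984), for which eight moments are assumed, and the consistency of cross-validation (Nychka 1990).

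The apparent difficulty is that the fitted curve depends on the errors both directly and through $\hat\lambda$. The approach taken here starts from the fact that the residual sum of squares and the squared bias in the simulated problem have a common form, $\sum_j\psi(\lambda\gamma_j)y_j^2$. Here $\gamma_j$ are the eigenvalues of the roughness penalty, $y_j$ are the coefficients of the data, and $\psi$ is a rational function. Three observations give an expansion of every such sum.

1. One inequality comparing sums over the design with integrals yields both the eigenvalue asymptotics and the exact bias.
2. The fluctuation of the noise term is bounded, for all $\lambda$ at once, by means of a single random variable with bounded mean. Thus $\hat\lambda$ may simply be substituted for $\lambda$.
3. The bias and the noise are concentrated at different frequencies, so the Cauchy–Schwarz inequality disposes of the cross term.

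Several ingredients have a history. Eigenvalue asymptotics for splines were obtained by Utreras (1983) and Speckman (1985), and the counting argument used here is the classical bracketing method (Courant and Hilbert 1953, chap. VI). Lemma 3.1 is a fixed-design version of Lemma 4 of Eggermont and LaRiccia (2006), who also combine their inequality with an energy identity to bound the error of a spline. The role of boundary conditions in the bias was explained by Rice and Rosenblatt (1983). The optimality of cross-validation was studied by Speckman (1985), Li (1986), and Nychka (1990), and partial summation is a familiar way to obtain uniformity over ordered smoothers (see Kneip 1994). The contribution of this article is to reduce the theorem to one expansion with a brief, direct proof. None of the asymptotic results just mentioned is assumed.

One correction should be stated at the outset. Equation (6.1) of Nychka (1991) reads $K=[1+4K^{4/5}M(K)/L_2]^{-4/9}$, with $M$ and $L_2$ as defined in Section 5. The limit of $\lambda_{0B}/\lambda_0$ does not satisfy this equation: the factor $K^{4/5}$ must be $K^{-1}$. The corrected equation has the root .921, in agreement with the value reported in that theorem, whereas the printed one has the root .930.

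Section 2 sets out the notation and assumptions. Section 3 treats the eigenvalues and the noise, and Section 4 treats the bias and gives the expansion. Section 5 states and proves the theorem. The Appendix evaluates $K$.

## 2. THE SPLINE ESTIMATE AND ITS SERIES FORM

Let $\mathcal H=W_2^2[0,1]$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. Write $\langle h,u\rangle_n=n^{-1}\sum_kh(t_k)u(t_k)$, with associated seminorm $\|\cdot\|_n$. The estimate $\hat f_\lambda$ minimizes

$$\frac1n\sum_{k=1}^n[Y_k-h(t_k)]^2+\lambda\|h''\|^2$$

over $h\in\mathcal H$.

Simultaneous diagonalization of two quadratic forms gives a basis $\phi_1,\dots,\phi_n$ for the natural cubic splines with knots $\{t_k\}$ such that $\langle\phi_i,\phi_j\rangle_n=\delta_{ij}$ and $\int\phi_i''\phi_j''=\gamma_j\delta_{ij}$, where $\gamma_j\ge0$ (Demmler and Reinsch 1975). For $h\in\mathcal H$ put $h_j=\langle h,\phi_j\rangle_n$. Then $\tilde h=\sum h_j\phi_j$ interpolates $h$, and the usual orthogonality property of natural spline interpolation gives

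$$\|h\|_n^2=\sum h_j^2,\qquad \|h''\|^2=\sum\gamma_jh_j^2+\|(h-\tilde h)''\|^2. \tag{2.1}$$

The coefficients of the data are $y_j=f_j+n^{-1/2}z_j$, where $z_j=n^{-1/2}\sum_k\phi_j(t_k)e_k$. The map from $\mathbf e$ to $\mathbf z$ is orthogonal, so $s_n^2:=n^{-1}\sum e_k^2=n^{-1}\sum z_j^2$.

Set $a(s)=1/(1+s)$ and $b(s)=s/(1+s)$, and abbreviate $a_j=a(\lambda\gamma_j)$ and $b_j=b(\lambda\gamma_j)$. Then $\hat f_\lambda=\sum a_jy_j\phi_j$. The mean squared residual and the cross-validation function are

$$R(\lambda)=\sum b_j^2y_j^2,\qquad V(\lambda)=\frac{R(\lambda)}{[1-m_1(\lambda)]^2},\qquad\text{where } m_1(\lambda)=\frac1n\sum a_j.$$

The simulated data have mean $\hat f_{\hat\lambda}$ and error variance $\hat S_n^2=nR(\hat\lambda)/[n-\mathcal Cm_1(\hat\lambda)]$, with $\mathcal C=37/32$. (Any denominator equal to $n[1+o_p(1)]$ would serve.) The two risk functions are therefore

$$\mathrm{EASE}(\lambda)=\sum b_j^2f_j^2+\frac{\sigma^2}{n}\sum a_j^2, \tag{2.2}$$

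$$\mathrm{EASE}_B(\lambda)=\sum b_j^2\,a(\hat\lambda\gamma_j)^2y_j^2+\frac{\hat S_n^2}{n}\sum a_j^2. \tag{2.3}$$

Let $\lambda_0$ and $\lambda_{0B}$ be any minimizers of (2.2) and (2.3) over $[0,\infty]$.

The following assumptions are in force for the rest of the article.

*Assumption 1.* The errors in (1.1) are iid with mean zero and variance $\sigma^2>0$. The design satisfies $G(t_k)=(k-1)/(n-1)$, where $G$ is a distribution function on $[0,1]$ with a continuous, strictly positive density $g$.

*Assumption 2.* $E(e_1^4)<\infty$.

*Assumption 3.* $\hat\lambda$ minimizes $V$ over all $\lambda>0$, or over a subset containing $\lambda_0$. In probability, $\hat\lambda\to0$ and $n^4\hat\lambda\to\infty$.

*Assumption 4.* $f\in W_2^4[0,1]$ is not linear, and $f''$ and $f'''$ vanish at 0 and at 1.

Assumptions 1 and 4 are those of Nychka (1991). The other two are weaker than the originals, which require eight moments and $\hat\lambda\in[\lambda_n,\Lambda_n]$ with $\lambda_n\sim n^{-4/5}\log n$ and $\Lambda_n\to0$.

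Put $\|h\|_g^2=\int h^2g$, and define

$$\beta=\int_0^1\frac{(f^{(4)})^2}{g},\qquad c=\frac1\pi\int_0^1g^{1/4},\qquad \tau=\tau(\lambda)=\frac{c}{n\lambda^{1/4}}.$$

Note that $\beta>0$. Otherwise $f''$ would be linear and zero at both endpoints, and $f$ would be linear.

Unless stated otherwise, limits in Sections 3 and 4 are taken as

$$\lambda\to0\quad\text{and}\quad n^4\lambda\to\infty. \tag{2.4}$$

A sequence $\lambda$, possibly depending on the data, will be called *moderate* if it satisfies (2.4) in probability. A nonrandom function of $(n,\lambda)$ that converges under (2.4) converges in probability along every moderate sequence. The letter $C$ denotes constants that do not depend on $n$ or $\lambda$.

Finally, a *weight* is a rational function $\psi$ that is bounded on $[0,\infty)$. Counting degrees shows that

$$|\psi'(s)|\le C(1+s)^{-2},\qquad\text{and}\qquad |\psi|\le Cab\ \text{ if }\psi(0)=\psi(\infty)=0. \tag{2.5}$$

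Write $\psi_j=\psi(\lambda\gamma_j)$ and, when $\psi(\infty)=0$, $\mathcal I(\psi)=\int_0^\infty\psi(w^4)\,dw$.

## 3. ASYMPTOTIC PROPERTIES OF THE EIGENVALUES AND THE NOISE

The design enters the analysis only through the next inequality.

*Lemma 3.1.* There is a constant $C_0$ such that, for all $h\in\mathcal H$ and $0<\lambda\le1$,

$$\bigl|\,\|h\|_n^2-\|h\|_g^2\,\bigr|\le\epsilon\,(\|h\|_g^2+\lambda\|h''\|^2),\qquad \epsilon=\frac{C_0}{n\lambda^{1/4}}.$$

*Proof.* The empirical distribution function $G_n$ of the design satisfies $|G_n-G|\le1/n$. Integration by parts shows that the left side equals $|\int(G_n-G)2hh'|$, which is at most $2\|h\|\|h'\|/n$. Now apply the standard inequality $\|h'\|\le C(\eta^{-1}\|h\|+\eta\|h''\|)$, valid for $0<\eta\le1$ (Adams 1975, chap. 4), with $\eta=\lambda^{1/4}$. The result follows because $2\lambda^{1/2}\|h\|\|h''\|\le\|h\|^2+\lambda\|h''\|^2$ and $g$ is bounded away from zero. ∎

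*Lemma 3.2.* Let $N_n(x)=\#\{j:\gamma_j<x\}$. Then $N_n(x)\le C(1+x)^{1/4}$ for all $n$ and all $x\ge0$. Moreover, $N_n(x)/x^{1/4}\to c$ as $x\to\infty$ with $x/n^4\to0$.

*Proof.* The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. By (2.1), $N_n(x)$ is the index of $\|h''\|^2-x\|h\|_n^2$ on $\mathcal H$. Let $N(x)$ be the index of $\|h''\|^2-x\|h\|_g^2$. For $x\ge1$ and $\epsilon=C_0x^{1/4}/n<1$, Lemma 3.1 with $\lambda=1/x$ gives

$$N\Bigl(\frac{1-\epsilon}{1+\epsilon}\,x\Bigr)\le N_n(x)\le N\Bigl(\frac{1+\epsilon}{1-\epsilon}\,x\Bigr). \tag{3.1}$$

To estimate $N$, cut $[0,1]$ into $m$ equal intervals. Let $\mathcal D$ consist of the functions that belong to $W_2^2$ on each interval and vanish at the $m+1$ division points, with $h''$ taken piecewise. The space $\mathcal D\cap\mathcal H$ has codimension at most $m+1$ in both $\mathcal D$ and $\mathcal H$. Hence the index on $\mathcal D$ is within $m+1$ of $N(x)$.

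On $\mathcal D$ the form is a direct sum over the intervals. If $g$ is replaced on the $i$th interval by a constant $g_i$, the sine basis diagonalizes that summand, with entries $(\pi mk)^4-xg_i$ for $k\ge1$. Its index is thus within 1 of $(xg_i)^{1/4}/(\pi m)$. Taking $g_i$ to be the minimum $g_i^-$ and then the maximum $g_i^+$ of $g$ on the interval yields

$$\frac{x^{1/4}}{\pi m}\sum_i(g_i^-)^{1/4}-(2m+1)\le N(x)\le\frac{x^{1/4}}{\pi m}\sum_i(g_i^+)^{1/4}+(2m+1).$$

Let $x\to\infty$ and then $m\to\infty$ to get $N(x)/x^{1/4}\to c$. The limit for $N_n$ now follows from (3.1).

For the bound, let $x\ge1$. If $\epsilon\le1/2$, then $N_n(x)\le N(3x)\le Cx^{1/4}$. If $\epsilon>1/2$, then $N_n(x)\le n\le2C_0x^{1/4}$. The case $x<1$ follows by monotonicity. ∎

*Lemma 3.3.* If $\psi$ is a weight with $\psi(\infty)=0$ and $\lambda$ is moderate, then

$$\frac1n\sum\psi_j=\tau[\mathcal I(\psi)+o_p(1)],\qquad \frac1n\sum\psi_jz_j^2=\tau[\sigma^2\mathcal I(\psi)+o_p(1)].$$

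*Proof.* For any numbers $\xi_j$,

$$\sum_j\psi_j\xi_j=-\int_0^\infty\lambda\psi'(\lambda x)\sum_{\gamma_j<x}\xi_j\;dx. \tag{3.2}$$

Take $\xi_j=1$. Lemma 3.2, (2.5), and dominated convergence give the first assertion:

$$\lambda^{1/4}\sum\psi_j=-\int_0^\infty\psi'(s)\,\lambda^{1/4}N_n(s/\lambda)\,ds\longrightarrow-c\int_0^\infty\psi'(s)s^{1/4}\,ds=c\,\mathcal I(\psi).$$

Next take $\xi_j=z_j^2-\sigma^2$. The inner sum in (3.2) is $W_n(x)=\mathbf e^TP\mathbf e-\sigma^2\operatorname{tr}P$, where $P$ is a nonrandom orthogonal projection of rank $N_n(x)$. Therefore

$$EW_n(x)^2=(Ee_1^4-3\sigma^4)\sum_kP_{kk}^2+2\sigma^4\operatorname{tr}P\le CN_n(x),$$

and $E|W_n(x)|\le C(1+x)^{1/8}$. It follows that the random variable

$$Z_n=\int_0^\infty|W_n(x)|\,(1+x)^{-6/5}\,dx,$$

which does not involve $\lambda$, has bounded mean. For $\lambda\le1$,

$$\lambda|\psi'(\lambda x)|\le C\lambda(1+\lambda x)^{-6/5}\le C\lambda^{-1/5}(1+x)^{-6/5}.$$

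So, simultaneously for all $0<\lambda\le1$,

$$\frac1n\Bigl|\sum\psi_j(z_j^2-\sigma^2)\Bigr|\le\frac{CZ_n}{n\lambda^{1/5}}\le C\tau Z_n\lambda^{1/20}.$$

Along a moderate sequence this is $o_p(\tau)$. ∎

## 4. THE BIAS AND AN EXPANSION FOR WEIGHTED SUMS OF SQUARES

Put $v_j=\gamma_jf_j$. Lemma 3.3 shows that the noise is spread over all values of $\lambda\gamma_j$. By contrast, the numbers $v_j^2$ behave like a point mass at zero.

*Lemma 4.1.* If $\chi$ is a weight with $\chi(\infty)=0$, then $\sum\chi_jv_j^2\to\chi(0)\beta$ under (2.4).

*Proof.* Let $f_\lambda=\sum a_jf_j\phi_j$ be the spline fitted to the error-free values $f(t_k)$, and let $u=(f-f_\lambda)/\lambda$. The first-order condition for $f_\lambda$ is $\langle u,h\rangle_n=\int f_\lambda''h''$ for all $h\in\mathcal H$. By Assumption 4 and two integrations by parts, this becomes

$$\langle u,h\rangle_n+\lambda\int u''h''=\int f''h''=\int f^{(4)}h. \tag{4.1}$$

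Let $T=\|u\|_n^2+\lambda\|u''\|^2$. Lemma 3.1 gives $(1-\epsilon)\|u\|_g^2\le T$ when $\epsilon<1$, and $\epsilon\to0$ under (2.4). Taking $h=u$ in (4.1),

$$T\le\beta^{1/2}\|u\|_g\le[\beta T/(1-\epsilon)]^{1/2}.$$

Hence $\limsup T\le\beta$.

Now fix $h$ in (4.1). The second term on the left is at most $(\lambda T)^{1/2}\|h''\|\to0$ in absolute value, and $\|h\|_n\to\|h\|_g$. Thus $\int f^{(4)}h\le\|h\|_g\liminf\|u\|_n$. Letting $h$ approach $f^{(4)}/g$ in $L^2$ gives $\liminf\|u\|_n^2\ge\beta$.

Together these bounds show that $\|u\|_n^2\to\beta$ and $\lambda\|u''\|^2\to0$. The coefficients of $u$ are $b_jf_j/\lambda=a_jv_j$, so by (2.1),

$$\sum a_j^2v_j^2\to\beta,\qquad \sum a_jb_jv_j^2=\lambda\sum\gamma_ja_j^2v_j^2\le\lambda\|u''\|^2\to0.$$

The lemma follows, since $|\chi-\chi(0)a^2|\le Cab$ by (2.5). ∎

*Proposition 4.2.* Let $\psi$ be a weight with $\psi(s)=ps^2+O(s^3)$ as $s\to0$, and let $q=\psi(\infty)$. If $\lambda$ is moderate, then

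$$\sum\psi_jy_j^2=q\,s_n^2+p\beta\lambda^2+\sigma^2\mathcal I(\psi-q)\,\tau+o_p(\lambda^2+\tau). \tag{4.2}$$

*Proof.* Expand $y_j^2=f_j^2+n^{-1}z_j^2+2n^{-1/2}f_jz_j$.

Lemma 4.1 with $\chi(s)=\psi(s)/s^2$ gives

$$\sum\psi_jf_j^2=\lambda^2\sum\chi_jv_j^2=\lambda^2[p\beta+o_p(1)].$$

Lemma 3.3 applied to $\psi-q$ gives

$$n^{-1}\sum\psi_jz_j^2=qs_n^2+\tau[\sigma^2\mathcal I(\psi-q)+o_p(1)].$$

Finally, $\psi(s)/s$ is a weight vanishing at 0 and $\infty$, so $|\psi_jf_j|\le C\lambda a_jb_j|v_j|$. By the Cauchy–Schwarz inequality and the same two lemmas, the cross term is at most

$$C\lambda\Bigl(\sum a_jb_jv_j^2\Bigr)^{1/2}\Bigl(\frac1n\sum a_jb_jz_j^2\Bigr)^{1/2}=\lambda\,o_p(1)\,O_p(\tau^{1/2})=o_p(\lambda^2+\tau).\qquad∎$$

## 5. THE OPTIMAL SMOOTHING PARAMETER FOR THE SIMULATED DATA

The limit is expressed through the integrals

$$L_k=\int_0^\infty\frac{dw}{(1+w^4)^k},\qquad J(\kappa)=\int_0^\infty\frac{\kappa^2w^8\,dw}{(1+w^4)^2(1+\kappa w^4)^2},\qquad M(\kappa)=J'(\kappa).$$

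*Theorem 5.1.* Under Assumptions 1–4,

$$\lambda_{0B}=K\lambda_0(1+o_p(1))\quad\text{as }n\to\infty,$$

where $K\approx.92$ is the unique positive solution of

$$K=[1+4K^{-1}M(K)/L_2]^{-4/9}. \tag{5.1}$$

Each of (2.2) and (2.3) is a nondecreasing function of $\lambda$ plus a nonincreasing one. For such functions, pointwise limits are enough to locate the minimizer.

*Lemma 5.2.* Let $P_n$ and $Q_n$ be nonnegative random functions on $[0,\infty]$, with $P_n$ nondecreasing and $Q_n$ nonincreasing. Suppose that at each point of $(0,\infty)$ they converge in probability to continuous, nonrandom functions $P$ and $Q$ with $P(\infty-)=Q(0+)=\infty$. If $P+Q$ has a unique minimizer $\kappa^*$, then any minimizer of $P_n+Q_n$ converges to $\kappa^*$ in probability.

*Proof.* Choose $r$ so that $P(r)$ and $Q(1/r)$ both exceed $(P+Q)(\kappa^*)$. By monotonicity, with probability tending to one all minimizers lie in $[1/r,r]$. On this interval, monotonicity and comparison on a finite grid make the convergence uniform in probability. The conclusion follows from the uniqueness of $\kappa^*$. ∎

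*Proof of Theorem 5.1.* Define $\lambda_*=[c\sigma^2L_2/(8\beta n)]^{4/9}$ and $\delta=\beta\lambda_*^2$. Then $\lambda_*$ is moderate and $\sigma^2L_2\tau(\lambda_*)=8\delta$. Consequently the function $F(\lambda)=\beta\lambda^2+\sigma^2L_2\tau(\lambda)$ satisfies

$$F(\kappa\lambda_*)=\delta H(\kappa),\qquad H(\kappa)=\kappa^2+8\kappa^{-1/4}.$$

The function $H$ decreases strictly on $(0,1]$ and increases strictly on $[1,\infty)$.

*Step 1: The real problem.* Evaluate (2.2) at $\kappa\lambda_*$ and divide by $\delta$. Since $b_jf_j=\lambda a_jv_j$, Lemmas 4.1 and 3.3 show that the two terms converge to $\kappa^2$ and $8\kappa^{-1/4}$. By Lemma 5.2, $\lambda_0/\lambda_*\to1$.

*Step 2: Cross-validation.* Let $\lambda$ be moderate. Apply (4.2) with $\psi=b^2$, for which $p=q=1$ and $\psi-1=a^2-2a$:

$$R(\lambda)=s_n^2+\beta\lambda^2+\sigma^2(L_2-2L_1)\tau+o_p(\lambda^2+\tau).$$

In particular, $R(\lambda)\to\sigma^2$ in probability. By Lemma 3.3, $[1-m_1(\lambda)]^{-2}=1+2L_1\tau+o_p(\tau)$. The terms in $L_1$ cancel on multiplication, leaving

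$$V(\lambda)=s_n^2+F(\lambda)[1+o_p(1)].$$

Both $\hat\lambda$ and $\lambda_0$ are moderate, and $V(\hat\lambda)\le V(\lambda_0)$. Hence $H(\hat\lambda/\lambda_*)\le H(1)+o_p(1)$, which forces $\hat\lambda/\lambda_*\to1$ in probability. Also $\hat S_n^2=R(\hat\lambda)[1+o_p(1)]\to\sigma^2$ in probability.

*Step 3: The simulated problem.* Fix $\kappa>0$ and evaluate (2.3) at $\kappa\hat\lambda$. The first term is $\sum\psi(\hat\lambda\gamma_j)y_j^2$ with $\psi(s)=b(\kappa s)^2a(s)^2$. For this weight $p=\kappa^2$, $q=0$, and $\mathcal I(\psi)=J(\kappa)$. By (4.2), Lemma 3.3, and Step 2, the two terms of $\mathrm{EASE}_B(\kappa\hat\lambda)/\delta$ converge in probability to

$$P(\kappa)=\kappa^2+8J(\kappa)/L_2\qquad\text{and}\qquad Q(\kappa)=8\kappa^{-1/4}.$$

Put $\Psi(\kappa)=4\kappa^{5/4}M(\kappa)/L_2$. Then

$$(P+Q)'(\kappa)=2\kappa^{-5/4}\,[\kappa^{9/4}+\Psi(\kappa)-1].$$

Differentiating $J$ under the integral sign and substituting $x=\kappa^{1/4}w$ gives

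$$\Psi(\kappa)=\frac8{L_2}\int_0^\infty\frac{x^8\,dx}{(1+x^4/\kappa)^2(1+x^4)^3}.$$

Thus $\Psi$ is positive and strictly increasing, with $\Psi(0+)=0$. So $P+Q$ has a unique minimizer $K$. It lies in $(0,1)$ and is the only root of

$$K^{9/4}+\Psi(K)=1, \tag{5.2}$$

which is a rearrangement of (5.1). Lemma 5.2 gives $\lambda_{0B}/\hat\lambda\to K$ in probability, and $\hat\lambda/\lambda_0\to1$ in probability by Steps 1 and 2. The value of $K$ is computed in the Appendix. ∎

Because $K<1$ and $M(K)>0$, the same number cannot satisfy (5.1) with $K^{4/5}$ in place of $K^{-1}$. The correction described in Section 1 is therefore necessary.

On the basis of simulations with $T_6$ errors, Nychka (1991) suggested that the eighth-moment condition was stronger than needed. That distribution has a finite fourth moment and is covered by Theorem 5.1. The theorem concerns only the minimizers of the two expected losses, however. It does not establish the coverage probability of the bootstrap confidence intervals proposed in that article.

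## APPENDIX: EVALUATION OF THE CONSTANT

Put $r=\kappa^{1/4}$, and suppose that $\kappa\ne1$. The integrand of $J$ is the square of

$$\frac{\kappa}{\kappa-1}\Bigl[\frac1{1+w^4}-\frac1{1+\kappa w^4}\Bigr].$$

Integration by parts gives $L_2=3L_1/4$, and partial fractions give

$$\int_0^\infty\frac{dw}{(1+w^4)(1+\kappa w^4)}=L_1\,\frac{r^3-1}{r^4-1}.$$

Therefore

$$\frac{J(\kappa)}{L_2}=\frac{r^8}{(r^4-1)^2}\Bigl[1+\frac1r-\frac83\,\frac{r^3-1}{r^4-1}\Bigr]=\frac{r^7(3r^2+4r+3)}{3(1+r)^3(1+r^2)^3}.$$

Since $\Psi=r^2\,d(J/L_2)/dr$,

$$\Psi(\kappa)=\frac{r^8(3r^2+4r+3)}{3(1+r)^3(1+r^2)^3}\Bigl[7+\frac{6r^2+4r}{3r^2+4r+3}-\frac{3r}{1+r}-\frac{6r^2}{1+r^2}\Bigr].$$

To four decimal places,

| $\kappa$ | $\kappa^{9/4}$ | $\Psi(\kappa)$ | Sum |
|---|---|---|---|
| .920 | .8289 | .1690 | .9979 |
| .922 | .8330 | .1693 | 1.0023 |

By (5.2), $.920<K<.922$. The equation printed in Nychka (1991) is equivalent to $K^{9/4}+K^{9/5}\Psi(K)=1$, whose root is approximately .930.
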